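# Close-Call Preference Optimization: Minimax Rates for Learning from Label-Blind Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data contain reversed comparisons. We study the case in which a share $\rho$ of them is flipped, chosen arbitrarily from the features but without sight of the labels. The existing consistency guarantee for this model assumes an initial fit that is already consistent. We determine what can be learned without one. For a linear Bradley–Terry reward of norm $\kappa$ and any isotropic log-concave design, the large-sample minimax error of the preference direction is of order
$$\frac{\rho}{\log\big(e+1/(\rho\max\{\kappa,1\})\big)}.$$
Consistency is therefore impossible in general. Yet the error is $o(\rho)$ as $\rho\to0$, below the usual contamination floor, and it stays bounded in this way however weak the signal is. A polynomial-time estimator attains the rate with no initial fit and no knowledge of $\rho$, $\kappa$ or the design law. For Gaussian designs we also find the exact finite-sample minimax rate, and we show that margin-based reweighting can stall at a strictly larger error.

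## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a Bradley–Terry model to pairwise comparisons, some of which arrive reversed. Luo, Kesireddy and Vallepu (2026) describe this with one reliability weight per comparison. In their analysis a fixed share $\rho$ of the comparisons is flipped. The flipped set may depend on the features in any way, but not on the clean labels. We call such flips *label-blind*. Examples are an interface that swaps the responses on some prompts, or an annotator who inverts the rubric on some topics.

Neither of the available theories says how much such flips cost. Their estimator, RW-DPO, is proved consistent only when started from a consistent direction, and its error bound grows with each pass. Robust statistics needs no such start, but its adversary sees the labels. That forces an error of order $\rho/\min\{\kappa,1\}$ at signal strength $\kappa$, so weak preferences become unlearnable.

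The answer differs from both, because a label-blind flip *multiplies* the mean label. The adversary therefore pays for relative changes. Tilting the direction by $\delta$ changes the mean by a relative amount $\delta/h$ on the comparisons at distance about $h$ from indifference, and these make up a share $h$ of the data. Faking the tilt thus costs $\delta$ in *every* dyadic band of close calls. Among $J$ bands, most carry at most $2\rho/J$ of the flips. Our estimator, Close-Call DPO (CC-DPO), fits each band separately and takes a median.

Our contributions are:

1. **The distance that governs label-blind flips** (Section 5.1). A relative discrepancy replaces total variation, for any reward class and any design.
2. **A lower bound** for every isotropic log-concave design (Theorem 2).
3. **A polynomial-time estimator** that matches it outside a narrow window of sample sizes (Theorem 3). Inside that window we find the exact rate for Gaussian designs (Theorem 4).
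4. **Consequences** for flagging flips, for the reward scale and for margin-based corrections (Section 5.3).

## 2 Related work

| Method | Flips | Also requires | Guarantee |
|---|---|---|---|
| rDPO (Chowdhury et al., 2024) | uniform | known rate | consistent |
| R3M (Bukharin et al., 2024) | vanishing share | | consistent |
| Trim-$K$ (Yang et al., 2026) | any share $\rho$ | bounded features and iterates | within $O(\rho/\text{curvature})$ of clean DPO |
| RW-DPO (Luo et al., 2026) | label-blind share $\rho$ | consistent start, $\kappa\gg\log n$ | stays consistent |
| **CC-DPO** | label-blind share $\rho$ | log-concave design | minimax; $\rho/\log(1/\rho)$ at fixed $\kappa$ |

**What is guaranteed.** None of the earlier methods in the table has a matching lower bound for a fixed share of feature-dependent flips. Without flips, the rate for Gaussian designs is due to Hsu and Mazumdar (2024). For noiseless halfspaces with adversarial labels, Awasthi et al. (2017) reach error $O(\rho)$ in polynomial time under log-concave designs. That setting corresponds to $\kappa=\infty$, where our logarithmic gain disappears.

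**Below the contamination floor.** The total-variation floor is set out by Chen et al. (2018). Carpentier et al. (2021) gain logarithmic factors under one-sided contamination of a location model. Closest to us, Diakonikolas et al. (2026) obtain the rate $\sqrt{p/n}+\rho/\sqrt{\log(e+n\rho^2/p)}$ for linear regression in dimension $p$ when each response is corrupted with probability $\rho$. Their gain comes from the tails of the design. It vanishes if the adversary chooses where to corrupt, and they give statistical-query evidence that efficient algorithms cannot attain it. Ours comes from close calls, survives a free choice of locations, and is attained efficiently.

**Borrowed tools.** Our pilot adapts localization for halfspaces (Awasthi et al., 2017; Diakonikolas et al., 2020). Our weight step builds on spectral filtering by regret minimization (Hopkins et al., 2020). The use of one-sidedness to remove a logarithm goes back to Diakonikolas et al. (2018). Theorem 1 is a minimum-distance argument in the style of Yatracos (1985), and our median is that of Hsu and Sabato (2016). The lower bound in Theorem 4 matches many hypotheses at once, as Diakonikolas et al. (2026) do.

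## 3 A contamination model with label-blind flips

Comparison $i$ has features $x_i$, true margin $d^*(x_i)$ and reported label $Y_i\in\{\pm1\}$. A clean Bradley–Terry label has mean $\mu^*(x_i)=g(d^*(x_i))$, where $g(y)=\tanh(y/2)$.

**Assumption 1 (Label-blind flips).** The reliabilities $w\in[0,1]^n$ satisfy $\sum_i(1-w_i)\le\rho n$, where $\rho\in[0,1]$. They may be any randomized function of all the features and of $d^*$. Given the features and $w$, the labels are independent with
$$\mathbb E\,Y_i=(2w_i-1)\,\mu^*(x_i).$$

Binary weights give Assumption 2 of Luo et al. Our upper bounds allow fractional weights, and our minimax lower bounds use only binary ones.

Fix $\zeta\in(0,1)$ with $D:=p+\log(1/\zeta)\le n$, and put $L=\log(en/D)$.

**Assumption 2 (Linear index, design).** The $x_i\in\mathbb R^p$, $p\ge2$, are i.i.d. from an isotropic log-concave law. The margin is $d^*(x)=\theta^*\cdot x$ with $\theta^*=\kappa\vartheta$, $|\vartheta|=1$ and $0<\kappa\le\max\{1,n/(DL^8)\}$.

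This covers Gaussian features, independent centred exponential features and the uniform law on a ball. The bound on $\kappa$ excludes only nearly noiseless labels. Define
$$H=\min\{1,1/\kappa\},\qquad \sigma=\sqrt{\frac{D}{n\kappa^2H}},\qquad \Lambda=\min\Big\{\frac\rho\sigma,\frac H\rho\Big\},\qquad \mathcal R=\sigma+\frac{\rho}{\log(e+\Lambda)}.$$
Here $H$ is the width of the region of close calls, and $\sigma$ is the error without flips. Throughout, $c,C$ and their indexed versions are positive absolute constants.

## 4 Algorithm

The procedure uses small absolute constants $c_0,c_1,\beta,\eta$ and a large one, $K$, all fixed in the proofs.

### 4.1 The pilot

Start from the unit vector $u$ along $\sum_iY_ix_i$. For $r=\sqrt2,\sqrt2/2,\sqrt2/4,\dots$ down to $1/n$, repeat the following step $\lceil\beta^{-2}\rceil$ times, skipping it if $V=0$:
$$V=\frac1{nc_1r}\sum_{i:\,|u\cdot x_i|\le c_1r}Y_i(I-uu^\top)x_i,\qquad u\leftarrow\frac{u+\beta rV/|V|}{\big|u+\beta rV/|V|\big|}.$$

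### 4.2 The fit on one band

For $h>0$ let $B=\{x:h<u\cdot x\le2h\}$, $T=I+(h^{-1}-1)uu^\top$ and $z=Tx$. Write $\langle F\rangle=(nh)^{-1}\sum_{i:x_i\in B}F_i$.

On $B$ the true mean label is positive at almost all points, so flips can only lower it. The flips therefore add a positive semidefinite term to the second moments of the residuals. The weight step makes that term small in every direction.

Let $\mathcal A$ be the set of positive semidefinite matrices of trace one. For $A\in\mathcal A$ put
$$\omega_A(z)=1-\exp(-K/z^\top Az),$$
with value $1$ if $z^\top Az=0$. Set $G=1+2\langle|z|^2\rangle$ and $N=\lceil nG^2\rceil$. From $b=0$, alternate the following two steps $\lceil C\log n\rceil$ times.

- **Weight step.** Put $R_i=g(b\cdot z_i)-Y_i$ and $M(\omega)=\langle\omega Rzz^\top\rangle$. From $A_1=I/p$, let $A_{s+1}$ be the Frobenius projection of $A_s+M(\omega_{A_s})/(G\sqrt N)$ onto $\mathcal A$. Set $\bar\omega=N^{-1}\sum_{s\le N}\omega_{A_s}$.
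- **$\theta$-step.** Replace $b$ by the projection of $b-\eta\langle\bar\omega Rz\rangle$ onto the unit ball. This is a weighted DPO gradient step.

The band estimate is $\theta_h=Tb$.

### 4.3 The full procedure

If $\rho>c_0H$, return the pilot. Otherwise let $J=\max\{1,\lfloor\frac14\log_2\Lambda\rfloor\}$ and fit the disjoint bands $h_j=2^{-j}H/40$, $0\le j<J$. Among the directions $\theta_{h_j}/|\theta_{h_j}|$, return as $\hat\vartheta$ the one that centres the smallest ball containing more than half of them.

## 5 Theoretical analysis

Section 5.1 gives the information limits, Section 5.2 the estimators that attain them, and Section 5.3 the consequences. Lemmas are in Appendix A and the remaining proofs in Appendix B.

### 5.1 Information limits

**Proposition 1 (The price of confusing two means).** For $a,a'\in[-1,1]$, the minimum of $(1-w)+(1-w')$ over $w,w'\in[0,1]$ with $(2w-1)a=(2w'-1)a'$ is
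$$\operatorname{rel}(a,a')=\frac{|a-a'|}{2\max\{|a|,|a'|\}},\qquad \operatorname{rel}(0,0)=0.$$
It is attained by flipping only the label whose mean has the larger magnitude.

An adversary who sees the labels pays only $|a-a'|/2$. The learner can enforce the higher price in any reward class.

**Theorem 1 (Any reward class, any design).** Let Assumption 1 hold. Let $\mu^*$ belong to a countable class $\mathcal M$ of functions into $[-1,1]$, and suppose the sets $\{\mu>\mu'\}$ and $\{|\mu|\le a\}$, for $\mu,\mu'\in\mathcal M$ and $a>0$, form a class of VC dimension at most $V\ge1$. For each $\tau>0$ there is an estimator $\hat\mu$, not depending on $\rho$, such that with probability at least $1-\zeta$,
$$\frac1n\sum_i\frac{|\hat\mu(x_i)-\mu^*(x_i)|}{2\max\{|\hat\mu(x_i)|,|\mu^*(x_i)|,\tau\}}\le2\rho+\frac C\tau\sqrt{\frac{V+\log(1/\zeta)}n}.$$
The share of comparisons that have $|\mu^*(x_i)|\ge\tau$ and are misranked by $\hat\mu$ is at most twice this bound.

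For the linear-index model put $\Lambda_1=\min\{\sqrt p\,\rho/\sigma,\ H/\rho\}$.

**Theorem 2 (Lower bound).** Take $\zeta=0.01$ and any design satisfying Assumption 2. For every estimator, even one that knows $\rho$, $\kappa$ and the design law, there are a direction $\vartheta$ and binary weights satisfying Assumption 1 such that, with probability at least $1/3$,
$$|\hat\vartheta-\vartheta|\ge c\min\Big\{1,\ \sigma+\frac\rho{\log(e+\Lambda_1)}\Big\}.$$

At fixed $\rho>0$, no method can therefore supply a consistent initial direction for all flip sets.

### 5.2 Attaining the limit in the linear-index model

**Theorem 3 (Polynomial-time upper bound).** Under Assumptions 1 and 2, with probability at least $1-\zeta-1/n$, CC-DPO runs in time polynomial in $n$ and $p$ and satisfies
$$|\hat\vartheta-\vartheta|\le C\mathcal R=C\Big(\sigma+\frac\rho{\log(e+\Lambda)}\Big).$$

Time is counted in real arithmetic, with eigendecompositions and exponentials allowed.

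**Proposition 2 (No tuning).** The same guarantee holds for a version of CC-DPO that is given neither $\rho$ nor $\kappa$.

Theorems 2 and 3 differ only by a factor $\sqrt p$ inside a logarithm. They match up to constants if $p$ is bounded, if $\rho\lesssim\sigma$, if $\rho\gtrsim H$, or if $\rho/\sigma\ge\min\{p,H/\rho\}^a$ for some fixed $a>0$. For example, at fixed $\kappa$ the minimax error is $\Theta(\rho/\log(e/\rho))$ once $n\ge p/\rho^{2.01}$.

In the remaining window a third regime appears.

**Theorem 4 (Exact rate for Gaussian designs).** Let Assumptions 1 and 2 hold with $x_i\sim N(0,I_p)$ and $\zeta=0.01$. Put
$$\mathcal R^*=\min\Big\{1,\ \sigma+\frac{\rho}{\min\{\log^{3/2}(e+\Lambda),\ \log(e+\Lambda_1)\}}\Big\}.$$
Some estimator, given $\rho$ and $\kappa$, has error at most $C\mathcal R^*$ with probability at least $0.9$. Every estimator has error at least $c\mathcal R^*$ with probability at least $1/3$ on some instance.

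### 5.3 Flags, scale and margin-based corrections

When $\vartheta$ is known, the equal-prior Bayes rule of Luo et al. flags comparison $i$ exactly when $Y_i\vartheta\cdot x_i<0$.

**Corollary 1 (Flags and scale).** Under Assumptions 1 and 2:

- (a) On the event of Theorem 3, replacing $\vartheta$ by $\hat\vartheta$ changes at most $C\mathcal Rn$ flags. This is $o(\rho n)$ when $\Lambda\to\infty$.
- (b) On that event, if $\rho+\sigma\le cH$, a band with $h\asymp H$ and $h\le H/40$ gives $|\theta_h-\theta^*|/\kappa\le C(\rho+\sigma)/H$.
- (c) If $\rho\le H$, then at every $n$ there are admissible flips under which $\theta^*$ and $(1+c\rho/H)\theta^*$ give data laws within total variation $1/10$.

So the scale has a floor of order $\rho\max\{\kappa,1\}$, with no logarithmic gain.

DPO, rDPO and RW-DPO all multiply the gradient direction $Y_ix_i$ by a function of the fitted margins of comparison $i$. The next result shows why our weights use the other directions of $x_i$ as well.

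**Proposition 3 (A common spurious direction).** Let $x\sim N(0,I_p)$, $\kappa=1$ and $0<\rho\le c$. There are a reliability function $w(x)$ with $\mathbb E(1-w)\le\rho$ and a unit vector $u$ with
$$|u-\vartheta|\ge c\rho/\sqrt{\log(1/\rho)}$$
such that $\mathbb E[\psi(Yu\cdot x)\,Yx]$ is parallel to $u$ for every bounded measurable $\psi$.

At the population level, margin-based gradient steps started on the line through $u$ never leave it, whatever the loss, penalty or schedule. The error on that line exceeds the minimax error by a factor of order at least $\sqrt{\log(1/\rho)}$.

## 6 Conclusion

At fixed signal strength, a share $\rho$ of label-blind flips costs $\Theta(\rho/\log(e/\rho))$ in the preference direction. This rate is reached in polynomial time without an initial fit, by using close calls at many scales.

The results are theoretical and the constants are not optimized. The efficient estimator needs a linear index and a log-concave design. In the narrow window where Theorems 2 and 3 differ, we have the exact rate only for Gaussian designs, and the estimator that attains it is not known to be efficient.

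## Appendix A. The linear-index model: lemmas

We use one fact about isotropic log-concave laws (Lovász and Vempala, 2007, Theorem 5.14; Klivans et al., 2009).

**(F)** For orthonormal $u,v$, the density of $(u\cdot x,v\cdot x)$ at $y$ is at most $Ce^{-c|y|}$, and it is at least $c$ when $|y|\le1/9$.

For the upper bounds we may assume, with $c_*$ a small constant,
$$\rho\le c_*,\qquad\sigma\le c_*H,\qquad nH\ge DL^8.\tag{S}$$
Otherwise $\mathcal R\ge c$ and any unit vector will do. Indeed, $\rho>c_*$ gives $\Lambda\le1/c_*$. For $\kappa>1$ the last condition is assumed and gives $\sigma/H\le L^{-4}$, so $\sigma>c_*H$ forces $n/D$ and $\kappa$ to be bounded. For $\kappa\le1$ we have $H=1$ and $\sigma\ge\sqrt{D/n}$, and the last condition fails only for bounded $n/D$. The proofs use the last condition only up to a constant factor.

### A.1 A uniform law near the boundary

The flips may depend on all the features, so splitting the sample does not make the features independent of an earlier fit. We use one uniform event instead.

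Write $t=\vartheta\cdot x$ and
$$Y_i=g(\kappa t_i)-f_i+\xi_i,\qquad f_i=2(1-w_i)g(\kappa t_i).$$
Given the features and $w$, the $\xi_i$ are independent, centred and bounded by $2$. With $P_n$ the sample mean and $P$ the expectation, let
$$\operatorname{dev}(F)=|P_nF-PF|+|P_n(\xi F)|.$$

Call a set *simple* if it is an intersection of at most ten halfspaces or cylinders $\{(a\cdot x)^2+(a'\cdot x)^2\le1\}$. Simple sets, even when cut by one more halfspace, form a class of VC dimension $O(p)$ (Goldberg and Jerrum, 1995).

A simple set $S$ and a linear form $\ell$ are *$r$-local* if $|\ell|\le2+|v\cdot x|$ on $S$ for some $|v|\le1$, and
$$P\big(S\cap\{|t|/r+|\ell|\ge s\}\big)\le C_0re^{-s/C_0}\quad\text{for all }s\ge0.$$
By (F), for $C_0$ large this covers two cases:

- any simple $S$, with $\ell=t$ and $r=1$;
- any simple $S\subseteq\{|u\cdot x|\le2r\}$, where $u$ is a unit vector with $|u-\vartheta|\le r\le2$, and $\ell=a\,u\cdot x/r+v\cdot x$ with $|a|,|v|\le1$ and $v\perp u$.

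**Lemma 1 (Uniform law).** Under (S), with probability at least $1-\zeta-1/n$, for all $r\le2$, all $r$-local pairs and $k\in\{0,1,2\}$,
$$\operatorname{dev}(1_S\ell^k)\le C\kappa\sigma\max\{r,H\}.$$

*Proof.* **Sets.** Let $q_j=2^jH$. Partition $\mathbb R^p$ into the shells $U_0=\{|t|\le q_0\}$ and $U_j=\{q_{j-1}<|t|\le q_j\}$, extending to infinity the first shell with $q_j\ge1$. There are at most $CL$ shells, and $P(U_j)\le Cq_j$.

For $l\ge0$ put $\pi_{jl}=2^{-l}P(U_j)$. Let $Z_{jl}$ be the supremum of $|P_n(\epsilon1_{S\cap U_j})|$ over sets $S$ of our VC class with $P(S\cap U_j)\le\pi_{jl}$, where the $\epsilon_i$ are independent random signs. The VC maximal inequality with envelope $1_{U_j}$ (Chernozhukov et al., 2014, Corollary 5.1) gives
$$\mathbb EZ_{jl}\le C\sqrt{\pi_{jl}\,p(1+l)/n}+Cp(1+l)/n.$$
Talagrand's inequality gives $\|Z_{jl}\|_m\le C(\mathbb EZ_{jl}+\sqrt{\pi_{jl}m/n}+m/n)$ for $m\ge1$.

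Both parts of $\operatorname{dev}$ have suprema with $L^m$ norm at most $4\|Z_{jl}\|_m$. For the first this is symmetrization. For the second it is symmetrization and contraction, conditionally on the features and $w$. Apply Markov's inequality with $m=D+j+l+2$ and sum over $j$ and $l$. The failure probability is at most $e^{-D}\le\zeta$. For a given $S$, use the largest admissible $l\le\lceil2L\rceil$. Since $(1+l)2^{-l/2}$ is bounded,
$$\operatorname{dev}(1_{S\cap U_j})\le C\sqrt{(1+j)D/n}\,\big(q_jP(S\cap U_j)\big)^{1/4}+CDL/n.\tag1$$

**Local sets.** Locality is preserved when $r$ increases, so we may take $r=q_{j_0}$ with $j_0\ge0$. Let $S_s=S\cap\{\pm\ell>s\}$. Locality gives $P(S_s\cap U_j)\le Cr\exp(-cs-c2^{j-j_0})$. Summing (1) over $j$ gives
$$\operatorname{dev}(1_{S_s})\le C\sqrt{(1+j_0)rD/n}\;e^{-cs}+CDL^2/n\le C\kappa\sigma re^{-cs}+CDL^2/n.\tag2$$
The same bound with $s=0$ holds for $S$ itself.

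**Powers of $\ell$.** For $k\in\{1,2\}$, integrate (2) against $ks^{k-1}ds$ over $[0,s_*]$, where $s_*=CL$. This bounds the deviation of $\ell^k1_S$, with $\ell$ truncated at $\pm s_*$, by $C\kappa\sigma r+CDL^4/n$. The population remainder is at most $CD/n$. By (2), at most $CDL^2$ sample points of $S$ have $|\ell|>s_*$.

Theorem 3.6 of Adamczak et al. (2010) implies that, with probability at least $1-1/n$, for all nonempty index sets $I$ and all $|v|\le1$,
$$\sum_{i\in I}(v\cdot x_i)^2\le C\big(p+\log^2n+|I|\log^2(2n/|I|)\big).$$
To meet its dimension condition, append independent Gaussian coordinates until the dimension is at least $\log^2n$. Since $\log^2n\le CDL^2$, the empirical remainder is at most $CDL^4/n$. Finally, $DL^4/n\le\kappa\sigma H$ by (S). ∎

Because $\operatorname{dev}$ is a seminorm, the bound survives multiplication by a few factors that are signed mixtures of indicators. We use the factors $g(a\cdot x)$, $|g(a\cdot x)|$, $\operatorname{sign}\ell$ and $1\{|a\cdot x|>s\}$. We also use averages of the weights $\omega_A$. These qualify because, for independent $a,a'\sim N(0,A)$,
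$$\omega_A(z)=\Pr\{(a\cdot z)^2+(a'\cdot z)^2\le2K\}.$$
The next two lemmas are deterministic under (S) on the event of Lemma 1.

### A.2 The pilot

**Lemma 2.** The pilot satisfies $|u-\vartheta|\le C(\rho+\sqrt{\sigma H})$.

*Proof.* **Start.** By (F), $P[tg(\kappa t)]\ge c\kappa H$. Also $|g(\kappa t)|\le\kappa H(1+|t|)$. Splitting at $|t|=Q\ge1$ and using Lemma 1,
$$|P_n(ft)|\le C\kappa H(\rho Q^2+e^{-cQ})+C\kappa\sigma.$$
Take $Q$ large and then $c_*$ small. Then $P_n(Yt)>0$, so initially $|u-\vartheta|\le\sqrt2$.

**One step.** Suppose $r/4\le|u-\vartheta|\le r\le\sqrt2$. Write $\vartheta=au+\delta v$ with $v\perp u$ a unit vector, so that $r/6\le\delta\le r$. Put $m=\min\{1,\kappa r\}$ and
$$V_0=(c_1r)^{-1}P\big[g(\kappa t)(I-uu^\top)x\,1\{|u\cdot x|\le c_1r\}\big].$$
On this slab $|g(\kappa t)|\le m(1+|v\cdot x|)$, so $|V_0|\le Cm$.

Where $|v\cdot x|\ge12c_1$, the margin $t$ has the sign of $v\cdot x$ and $|t|\ge\delta|v\cdot x|/2$. By (F), the region $1/40\le|v\cdot x|\le1/20$ contributes at least $cm$ to $v\cdot V_0$. The region $|v\cdot x|<12c_1$ contributes at least $-Cc_1^2m$. Fixing $c_1$ small gives $v\cdot V_0\ge cm$.

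To bound $v'\cdot(V-V_0)$ for a unit vector $v'\perp u$, split the flip term according to whether both $|v\cdot x|$ and $|v'\cdot x|$ are at most $Q$. Lemma 1 gives
$$\frac{|V-V_0|}m\le C\Big(\frac{\rho Q^2}r+e^{-cQ}+\frac\sigma H+\frac{\sigma H}{r^2}\Big).$$
For $r\ge r_*:=C_1(\rho+\sqrt{\sigma H})$, the right side is as small as we wish once $Q$ and then $C_1$ are large and $c_*$ is small. Hence $v\cdot V/|V|\ge c_2$.

Since $V\perp u$, the normalization is a projection onto the unit ball. For $\beta\le\min\{c_2/6,1/4\}$, the new vector $u'$ therefore satisfies
$$|u'-\vartheta|^2\le|u-\vartheta|^2-2\beta r\delta c_2+\beta^2r^2\le|u-\vartheta|^2-\beta^2r^2.$$

**All stages.** Every step moves $u$ by at most $\beta r$, so a step from distance below $r/4$ ends within $r/2$. Thus a stage with $r\ge r_*$ that starts within $r$ ends within $r/2$. The stages with $r<r_*$ move $u$ by at most $Cr_*$ in total. ∎

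### A.3 One band

**Lemma 3.** Let $u$ be any unit vector, $\Delta=\vartheta-u$, and $|\Delta|\le h\le H/40$. Put
$$\rho_h=\frac1n\sum_{i:x_i\in B}(1-w_i),\qquad E_h=C\big(\rho_h+\sigma H/h+he^{-ch/|\Delta|}\big).$$
Then $|\theta_h-\theta^*|\le\kappa E_h/h$. If $E_h\le h/2$, then also $\big|\theta_h/|\theta_h|-\vartheta\big|\le8E_h$.

*Proof.* Let $\gamma=T^{-1}\theta^*$, so that $\kappa t=\gamma\cdot z$ and $|\gamma|\le2\kappa h\le1$. Write $\bar PF=h^{-1}P(F1_B)$. For every unit vector $v$, (F) gives
$$\bar P\{|v\cdot z|\ge s\}\le Ce^{-cs},\qquad\bar P\{|v\cdot z|\ge1/40\}\ge c_3.\tag3$$
For the second bound, write $v=au+a'v'$ with $v'\perp u$ a unit vector. Then use the part of $B$ where $1/40\le|v'\cdot x|\le1/20$ and $aa'\,v'\cdot x\ge0$. Put
$$\varepsilon=3\kappa\rho_h,\qquad\nu=\kappa\sigma H/h+\kappa he^{-ch/|\Delta|},\qquad e_b=|b-\gamma|.$$
Note that $\nu\ge n^{-1/2}$.

**The flips are one-sided.** Let $f^\circ=f\,1\{|\Delta\cdot x|\le h\}$. On $B\cap\{|\Delta\cdot x|\le h\}$ we have $0<t\le3h$. Hence, on $B$,
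$$f^\circ\ge0,\qquad\langle f^\circ\rangle\le\varepsilon.$$
Also $|f-f^\circ|\le2|g(\gamma\cdot z)|\,1\{|\Delta\cdot x|>h\}$. By (3) and Lemma 1, $\langle|f-f^\circ||v\cdot z|^k\rangle\le C\nu$ for $k=1,2$.

Now $R=g(b\cdot z)-g(\gamma\cdot z)+f-\xi$. For every average $\omega$ of weights $\omega_A$, every unit vector $v$ and $k=1,2$, Lemma 1 gives
$$\langle\omega R(v\cdot z)^k\rangle=\langle\omega f^\circ(v\cdot z)^k\rangle+\bar P\big[\omega\{g(b\cdot z)-g(\gamma\cdot z)\}(v\cdot z)^k\big]+O(\nu).\tag4$$
The middle term is $O(e_b)$ by (3). Taking $k=2$,
$$\|M(\omega)-\langle\omega f^\circ zz^\top\rangle\|_{\rm op}\le C(e_b+\nu).\tag5$$

**The weight step.** Since $\omega_A(z)\,z^\top Az\le K$, (5) gives $\operatorname{tr}(AM(\omega_A))\le K\varepsilon+C(e_b+\nu)$ for every $A\in\mathcal A$. The set $\mathcal A$ has diameter $\sqrt2$, and $\|M(\omega_A)\|_F\le G$. The regret bound for projected gradient ascent (Zinkevich, 2003) therefore gives
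$$\lambda_{\max}(M(\bar\omega))\le\frac1N\sum_{s\le N}\operatorname{tr}\big(A_sM(\omega_{A_s})\big)+\frac{2G}{\sqrt N}.$$
Using (5) again, $\langle\bar\omega f^\circ zz^\top\rangle\preceq C(\varepsilon+e_b+\nu)I$. Because $f^\circ\ge0$, the Cauchy–Schwarz inequality yields
$$|\langle\bar\omega f^\circ z\rangle|\le C\sqrt{\varepsilon(\varepsilon+e_b+\nu)}.\tag6$$

**The $\theta$-step.** We have $\bar P[\bar\omega\{g(b\cdot z)-g(\gamma\cdot z)\}z]=\Sigma(b-\gamma)$, where
$$\Sigma=\bar P\Big[\bar\omega\,zz^\top\int_0^1g'\big((\gamma+s(b-\gamma))\cdot z\big)\,ds\Big]\preceq CI.$$
By (3), for $Q$ a large constant, the set $\{|v\cdot z|\ge1/40,\ |b\cdot z|\le Q,\ |\gamma\cdot z|\le Q\}$ has $\bar P$-mass at least $c_3/2$. Since $1-\omega_A\le z^\top Az/K$, we have $\bar P(1-\bar\omega)\le C/K\le c_3/4$ for $K$ large. Hence $\Sigma\succeq c_4I$.

For $\eta$ small, (4) with $k=1$ and (6) show that the next iterate $b'$ satisfies
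$$e_{b'}\le(1-\eta c_4)e_b+C\eta\Big(\sqrt{\varepsilon(\varepsilon+e_b+\nu)}+\nu\Big)\le(1-\eta c_4/2)\,e_b+C(\varepsilon+\nu).$$
After $\lceil C\log n\rceil$ rounds, $e_b\le C(\varepsilon+\nu)\le\kappa E_h$.

**Back to $\theta$.** The first claim follows from $\|T\|_{\rm op}=1/h$. For the second, write $b-\gamma=au+y$ with $y\perp u$. Then
$$\theta_h=(\kappa+a/h)\vartheta+(y-a\Delta/h).$$
The last vector has norm at most $2\kappa E_h$, and $\kappa+a/h\ge\kappa/2$ when $E_h\le h/2$. Normalizing gives the bound $8E_h$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

Let $|a|\ge|a'|$ and $a\ne0$. The constraint reads $2w-1=(2w'-1)a'/a$, so the cost is $1-(2w'-1)(1+a'/a)/2$. It is smallest at $w'=1$, where it equals $(1-a'/a)/2$. ∎

### Proof of Theorem 1

Define
$$\psi_{\mu,\mu'}=\frac{\operatorname{sign}(\mu-\mu')}{\max\{|\mu|,|\mu'|,\tau\}}=\operatorname{sign}(\mu-\mu')\int_\tau^\infty1\{|\mu|\le a,\ |\mu'|\le a\}\,\frac{da}{a^2}.$$
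Let $\hat\mu$ minimize $\Psi(\mu)=\sup_{\mu'}|P_n[(Y-\mu)\psi_{\mu,\mu'}]|$ to within $1/n$.

We have $Y-\mu^*=-2(1-w)\mu^*+\xi$ and $|\mu^*\psi_{\mu^*,\mu'}|\le1$, so the flips contribute at most $2\rho$ to $\Psi(\mu^*)$. By the integral formula and the VC inequality, applied conditionally on the features and $w$, the noise $\xi$ contributes at most $C\tau^{-1}\sqrt{(V+\log(1/\zeta))/n}$ with probability $1-\zeta$.

Since $\psi_{\hat\mu,\mu^*}=-\psi_{\mu^*,\hat\mu}$,
$$P_n[(\hat\mu-\mu^*)\psi_{\hat\mu,\mu^*}]\le\Psi(\hat\mu)+\Psi(\mu^*)\le2\Psi(\mu^*)+1/n.$$
The left side is twice the loss in the theorem. A misranked comparison with $|\mu^*|\ge\tau$ contributes at least $1/n$ to it. ∎

### Proof of Theorem 2

**Budget.** We flip comparison $i$ independently with a probability depending on $x_i$, whose mean is at most $\rho/20$. If more than $\rho n$ flips result, we cancel them all. By Markov's inequality, cancelling changes the data law by at most $1/20$ in total variation. It thus suffices to prove an error probability of $0.4$ without cancelling.

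**Two estimates.** Let $a$ and $a'$ both lie within $y$ of $s$. Since $(\log g)'=1/\sinh$ on $(0,\infty)$,
$$\operatorname{rel}\big(g(\kappa a),g(\kappa a')\big)\le1\{|s|\le2y\}+\frac{\kappa y}{\sinh(\kappa|s|/2)}\,1\{|s|>2y\}=:\chi(s,y).$$
Using $\kappa e^{-c|s|}/\sinh(\kappa|s|/2)\le Ce^{-c'|s|/H}/|s|$, we get
$$\int_{|s|>h}\chi(s,y)\,e^{-c|s|}\,ds\le Cy\log\Big(e+\frac H{\max\{h,y\}}\Big).\tag7$$
By Taylor's theorem, two labels with means $g(\kappa a)$ and $g(\kappa a')$ satisfy
$$\mathrm{KL}\le2\kappa^2y^2\min\{1,e^{\kappa y-\kappa|s|}\}.\tag8$$

Fix a unit vector $u$. For unit vectors $v\perp u$ let $\vartheta_v=u\cos\alpha+v\sin\alpha$, and put $s=u\cdot x\cos\alpha$.

**The flip term.** Take the two directions $\vartheta_{\pm v}$, with
$$\alpha=c_5\rho/\log(e+\Lambda_1),\qquad h=H\sigma^2/(p\rho^2).$$
On $\{|s|>h\}$, equalize the two mean labels as in Proposition 1. Elsewhere flip nothing. By (F) and (7) with $y=\alpha|v\cdot x|$, the mean flip probability is at most
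$$C\alpha\log\big(e+\min\{p\rho^2/\sigma^2,\ H/\alpha\}\big)\le Cc_5\big(1+\log(1/c_5)\big)\rho.$$
This is at most $\rho/20$ for $c_5$ small. By (8), the two data laws have divergence at most $Cn\kappa^2\alpha^2h\le Cc_5^2$. Le Cam's method gives an error of at least $\sin\alpha$ with probability $0.4$.

**The sampling term.** Flip nothing and take $\alpha=c_5\min\{1,\sigma\}$, so that $\kappa\alpha\le c_5$. Let $v$ range over a $1/2$-separated set of at least $\max\{2,e^{cp}\}$ unit vectors. By (8) and (F), each data law has divergence at most $Cn\kappa^2\alpha^2H\le Cc_5^2p$ from the law with mean label $g(\kappa s)$. Fano's inequality, or Le Cam's method for bounded $p$, gives an error of at least $c\alpha$ with probability $0.4$.

The larger of the two bounds proves the theorem. ∎

For comparison, (F) gives $P|g(\kappa\vartheta_v\cdot x)-g(\kappa\vartheta_{-v}\cdot x)|\le C\alpha\min\{\kappa,1\}$. This is the source of the floor $\rho/\min\{\kappa,1\}$ for an adversary who sees the labels.

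### Proof of Theorem 3

Assume (S) and the event of Lemma 1. If $\rho>c_0H$, then $\Lambda\le1/c_0$ and $\sqrt{\sigma H}\le\rho/c_0$, so Lemma 2 suffices.

Otherwise $s=(\rho+\sigma)/H\le c_0+c_*$ is small, and $|\Delta|\le CH\sqrt s$ by Lemma 2. If $J>1$, then $\rho\ge\sigma$ and $\Lambda\le2/s$. Hence every band used satisfies
$$h\ge Hs^{1/4}/40\ge|\Delta|,\qquad H/h\le40\max\{1,(\rho/\sigma)^{1/4}\}.$$
The second inequality gives $\sigma H/h\le C\mathcal R$. The first gives
$$he^{-ch/|\Delta|}\le H\exp(-cs^{-1/4})\le CHs^2\le C(\sigma+\rho^2/H)\le C\mathcal R.$$
Thus $E_h\le C(\rho_h+\mathcal R)\le CHs\le h/2$, and Lemma 3 applies to every band.

The bands are disjoint, so $\sum_j\rho_{h_j}\le\rho$. More than half of them therefore have $\rho_{h_j}\le2\rho/J\le C\mathcal R$, and their directions lie within some $E\le C\mathcal R$ of $\vartheta$. The selected ball has radius at most $2E$ and contains one of these directions. Hence $|\hat\vartheta-\vartheta|\le3E$.

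Finally, Lemma 1 gives $G\le Cp$, so the running time is polynomial. ∎

### Proof of Proposition 2

**Unknown $\rho$.** The proof of Theorem 3 is unchanged, up to constants, if the algorithm is given an upper bound $\rho'\ge\rho$ and a value $\bar\kappa\in[\kappa,C\kappa]$. Its error is then at most a computable $E(\rho')\asymp\mathcal R(\rho')$, which is nondecreasing in $\rho'$. The event of Lemma 1 does not depend on these inputs.

Run the algorithm for all dyadic $\rho'\in[1/n,1]$. As in Lepski's method, select the smallest $\rho'$ whose output lies within $2E(\rho'')$ of the output for every larger $\rho''$. The first grid value $\rho_1\ge\rho$ qualifies, so the error is at most $3E(\rho_1)$. This is at most $C\mathcal R$, because $\sigma\ge1/n$.

**Unknown $\kappa$.** For $h\le1/40$, let $a(h)=\langle Y\rangle$ on the band at the pilot, and let $m=\min\{1,\kappa h\}$. Where $|\Delta\cdot x|\le h/2$ we have $cm\le g(\kappa t)\le3m$. For $h\ge|\Delta|$, the rest of the band, the flips and the deviations of Lemma 1 contribute at most
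$$Cm\big(e^{-ch/|\Delta|}+\rho/h+\sigma/H+\sigma H/h^2\big).$$
Hence $c_6m\le a(h)\le C_6m$ for all $h\ge r_*:=C(\rho+\sqrt{\sigma H})$, with $C$ large.

Let $\hat h$ be the first of the values $2^{-j}/40$ with $a(h)<c_6$ or $h<1/n$. Then $\hat h\le\max\{r_*,H\}$. Run the procedure above with $\bar\kappa=a(\hat h)/(c_6\hat h)$. Return the pilot instead if $\bar\kappa\le0$ or if the output is farther than $\hat h$ from the pilot.

If $r_*\le cH$ with $c$ small, then $\hat h\asymp H$ and $\bar\kappa\in[\kappa,C_6\kappa/c_6]$. The output has error at most $C\mathcal R$ and lies within $Cr_*\le\hat h$ of the pilot, so it is kept. If $r_*>cH$, then (S) forces $\rho\ge c'H$, and the error is at most $|\Delta|+\hat h\le Cr_*\le C\mathcal R$. ∎

### Proof of Theorem 4

If $\Lambda=H/\rho$, or if $\rho/\sigma$ is bounded, Theorems 2 and 3 suffice. So let $\Lambda=\rho/\sigma\le H/\rho$ exceed a large constant. Then (S) holds.

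**Lower bound.** By Theorem 2, only the term $\rho/\log^{3/2}\Lambda$ remains. Use the separated family $\vartheta_v$ from that proof, with
$$\alpha=c_5\rho/\log^{3/2}\Lambda,\qquad h=H/\Lambda^2,\qquad Q=\sqrt{8\log\Lambda}.$$
Define a reference mean $\mu_0=g(\kappa s)$ on $\{|s|\le h\}$, and $\mu_0=\operatorname{sign}(s)\,g(\kappa(|s|-Q\alpha)_+)$ elsewhere.

On $\{|s|>h,\ |v\cdot x|\le Q\}$ we have $|\mu_0|\le|g(\kappa\vartheta_v\cdot x)|$. There we flip so that the mean label under $\vartheta_v$ becomes $\mu_0$. By (7), the cost is at most $CQ\alpha\log\Lambda\le\rho/20$. By (8) and $\kappa\alpha\le1$, the divergence from the reference law is at most
$$Cn\kappa^2\alpha^2\big(h+He^{-Q^2/4}\big)\le Cc_5^2\,p.$$
Fano's inequality gives an error of at least $c\alpha$.

**Upper bound: setup.** Split the sample into thirds, and work on the event of Lemma 1 for each. Theorem 3 on the first third gives $u$ with $|u-\vartheta|\le C_2\rho$. Call the unit vectors within $C_2\rho$ of $u$ *candidates*. Put
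$$J_0=\lfloor\tfrac18\log_2\Lambda\rfloor,\qquad J_1=\lfloor\tfrac18\log_2\Lambda_1\rfloor,\qquad m_0=\lceil\Lambda^{1/8}\rceil.$$
We use the bands $h=2^{-j}H/40$ for $j<J_1$, all of which have $h\ge\rho\Lambda_1^{7/8}/40$. On either remaining third define
$$\Gamma_h(a,S)=\kappa^{-1}\big\langle\{g(\kappa a\cdot x)-Y\}1_S\big\rangle.$$
Lemma 1 gives $\langle1\rangle\le C$ and $\langle(v\cdot x)^2\rangle\le C$ for unit $v$. In the notation of Lemma 3, $|f-f^\circ|\le3\kappa(\Delta\cdot x)^2/h$. Therefore
$$-\nu_h(S)\le\Gamma_h(\vartheta,S)\le3\rho_h+\nu_h(S),\qquad\nu_h(S):=C\rho^2/h+\kappa^{-1}|\langle\xi1_S\rangle|.\tag9$$

**A separation bound.** We claim that, with probability $0.99$, in every such band and for all $\delta$-separated candidates $a_1,\dots,a_m$ with $2\le m\le m_0$,
$$\kappa^{-1}\big\langle g(\kappa a_1\cdot x)-g(\kappa\min_ka_k\cdot x)\big\rangle\ge c\min\{\delta\sqrt{\log m},\,h\}.\tag{10}$$
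Let $y_k$ be the projection of $a_k$ onto $u^\perp$. Then $|(a_k-a_l)\cdot u|\le C\rho|y_k-y_l|$, so the $y_k$ are $\delta/2$-separated. Put $W=\max_k(y_1-y_k)\cdot x\ge0$ and $\varrho=\max_k|y_1-y_k|$.

Sudakov's inequality gives $\mathbb EW\ge c\max\{\varrho,\delta\sqrt{\log m}\}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}W\le\varrho^2$. By the Paley–Zygmund inequality, $W\ge\mathbb EW/2$ with probability at least $c$. Both $W$ and $y_1\cdot x$ are independent of $u\cdot x$, and $P(|y_1\cdot x|>h)\le C\rho^2/h^2$ is small. Hence the set
$$B\cap\{|a_1\cdot x|\le3h\}\cap\big\{\max_k(a_1-a_k)\cdot x\ge c\delta\sqrt{\log m}\big\}$$
has probability at least $ch$.

These sets have VC dimension at most $Cpm_0^2$. The relative VC inequality gives $P_n\ge P/2-Cpm_0^2L/n$ uniformly over them. Since $\kappa\sigma\le\min\{1/L,\sigma/H\}$, we have $nh/(pL)\ge h/\sigma\ge\Lambda$. Each set therefore contains at least $cnh$ sample points. The integrand in (10) is nonnegative, and at those points it is at least $c\kappa\min\{\delta\sqrt{\log m},h\}$. This proves (10).

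**A short list, from the second third.** Let $\mathcal P$ be the class of intersections of at most $m_0$ halfspaces. Condition on all features, on $w$ and on $u$. One of the first $J_0$ bands has $\rho_h\le C\rho/J_0$. In that band the VC inequality gives
$$\mathbb E\sup_{S\in\mathcal P}\nu_h(S)\le C\rho^2/h+Cm_0\sigma\sqrt{H/h}\le C\rho\Lambda^{-3/4}.$$
Call a candidate $a$ *feasible* in a band if
$$-\rho\Lambda^{-1/2}\le\Gamma_h(a,S)\le C_3\rho/J_0\quad\text{for all }S\in\mathcal P.$$
By (9) and Markov's inequality, $\vartheta$ is feasible in that band with probability $0.99$.

Suppose $m_0$ candidates that are feasible in one band are $\delta$-separated. Partition space into cells $S_k\in\mathcal P$ on which $a_k\cdot x$ is smallest. The left side of (10) equals
$$\Gamma_h(a_1,\mathbb R^p)-\sum_k\Gamma_h(a_k,S_k)\le C_3\rho/J_0+m_0\rho\Lambda^{-1/2}\le C\rho/J_0.$$
For $\delta=C_4\rho/J_0^{3/2}$ with $C_4$ large, this contradicts (10).

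Now take a maximal $\delta$-separated set of feasible candidates in each of the first $J_0$ bands. Their union $\mathcal L$ has at most $J_0m_0$ elements and contains some $a^*$ within $\delta$ of $\vartheta$.

**Selection, from the last third.** Let $S$ range over the sets $\{(a-a')\cdot x>0\}$ with $a,a'\in\mathcal L$. Choose $\hat\vartheta\in\mathcal L$ to minimize the score $\max_S|\sum_h\Gamma_h(a,S)|$, where the sum is over all $J_1$ bands.

Given the features and $w$, these labels are independent of $u$ and $\mathcal L$. By Hoeffding's inequality, with probability $0.99$, for all $h$ and $S$,
$$\nu_h(S)\le C\rho\Lambda_1^{-7/8}+C\sigma p^{-1/2}\Lambda_1^{1/16}\sqrt{\log\Lambda_1}\le\rho\Lambda_1^{-1/2}.$$
By (9) and $|\Gamma_h(a^*,S)-\Gamma_h(\vartheta,S)|\le C\delta$, the score of $a^*$ is at most $C(\rho+J_1\delta)$. The score of $\hat\vartheta$ is no larger.

Take $S=\{(\hat\vartheta-a^*)\cdot x>0\}$ and sum (10) with $m=2$ over the bands. This gives $cJ_1|\hat\vartheta-a^*|\le C(\rho+J_1\delta)$. Hence $|\hat\vartheta-\vartheta|\le C(\rho/J_1+\rho/J_0^{3/2})$. The failure probabilities sum to less than $0.1$. ∎

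### Proof of Corollary 1

(a) We may assume (S) and $0<r:=|\hat\vartheta-\vartheta|\le1/2$. The two rules disagree on two wedges, on which $|t|\le2r|v\cdot x|$ for a unit vector $v\perp\vartheta$. By (F), these wedges are $r$-local with $\ell=0$. Lemma 1 bounds their empirical mass by $Cr+C\kappa\sigma\max\{r,H\}\le C(r+\sigma)$.

(b) Lemmas 2 and 3 give $E_h\le C(\rho+\sigma+|\Delta|^2/H)\le C(\rho+\sigma)$.

(c) For $a>0$,
$$P\operatorname{rel}\big(g(\kappa t),g((1+a)\kappa t)\big)\le a\,P\big[\kappa|t|/\sinh(\kappa|t|)\big]\le CaH.$$
Take $a=c\rho/H$, and apply Proposition 1 and the budget argument from the proof of Theorem 2. ∎

### Proof of Proposition 3

Let $\vartheta=u\cos\alpha+v\sin\alpha$ with $u,v$ orthonormal. Put $s=u\cdot x$, $y=v\cdot x$ and $\mu=g(s\cos\alpha+y\sin\alpha)$. We construct an even function $w(s,y)$ with
$$\mathbb E[y(2w-1)\mu\mid s]=0\quad\text{for every }s.\tag{11}$$
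For $|s|\le C_5\alpha$ take $w=1/2$, at a cost of at most $C\alpha$.

For $s>C_5\alpha$, Stein's identity gives $0<\mathbb E[y\mu\mid s]\le\alpha/2$. With $\varphi$ the normal density and $a\ge0$,
$$2\,\mathbb E[y\mu\,1\{y>a\}\mid s]\ge c\min\{s,1\}\,\varphi(a).$$
For $C_5$ large and $\alpha$ small, continuity gives a threshold $a(s)\ge0$ at which the left side equals $\mathbb E[y\mu\mid s]$. It satisfies $\varphi(a(s))\le q(s):=C\alpha/\min\{s,1\}\le1$. Flipping $\{y>a(s)\}$ gives (11).

By the Mills ratio bound, this set has conditional probability at most $Cq(s)/\sqrt{\log(e/q(s))}$. Integrating over $s$ gives a total cost of at most $C\alpha\sqrt{\log(1/\alpha)}$, which is at most $\rho$ for $\alpha=c\rho/\sqrt{\log(1/\rho)}$.

Finally,
$$\mathbb E[\psi(Ys)Y\mid x]=\tfrac12\{\psi(s)-\psi(-s)\}+\tfrac12\{\psi(s)+\psi(-s)\}(2w-1)\mu.$$
This is uncorrelated with $y$ by (11), and it is independent of the coordinates orthogonal to $u$ and $v$. ∎

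## References

- Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*
- Awasthi, Balcan and Long (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM.*
- Bukharin et al. (2024). Robust reinforcement learning from corrupted human feedback. *NeurIPS.*
- Carpentier, Delattre, Roquain and Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist.*
- Chen, Gao and Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- Chernozhukov, Chetverikov and Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*
- Chowdhury, Kini and Natarajan (2024). Provably robust DPO: aligning language models with noisy feedback. *ICML.*
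- Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *SODA.*
- Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS.*
- Diakonikolas, Gao, Kane, Pensia and Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning.*
- Hopkins, Li and Zhang (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS.*
- Hsu and Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT.*
- Hsu and Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR.*
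- Klivans, Long and Tang (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM.*
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms.*
- Luo, Kesireddy and Vallepu (2026). Reliability-weighted direct preference optimization: penalized weights for robust preference learning. arXiv:2610.41588.
- Rafailov et al. (2023). Direct preference optimization: your language model is secretly a reward model. *NeurIPS.*
- Yang, Xu and Lai (2026). Robust direct preference optimization under preference label-flip attacks. arXiv:2610.24945.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML.*
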